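\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\TS}{\mathscr{C}}
\newcommand{\dd}{\mathrm{d}}

\title{A Coupling Proof of Sequential Double Robustness for Conditional Survival Probability with Time-Varying Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariates are often updated at scheduled visits, while events and right-censoring occur in continuous time. For such data, Qiu, Carone, Luedtke and Gilbert constructed a pseudo-outcome whose conditional mean is the survival probability provided that, between any two adjacent visits, either the outcome models or the censoring model is correct. Known proofs of results of this kind use counting-process martingales, the Duhamel equation, or Stieltjes integration by parts. We give a short proof based on one auxiliary random time. Between two visits, the error of the pseudo-outcome is an averaged difference of the censoring weight at two times. A correct censoring model gives the weight mean one, and a correct outcome model gives the two times the same distribution. Consistency of the estimator follows, and so does asymptotic efficiency, without differentiating the Kaplan--Meier functional. We also correct a bias bound and two boundary conventions in the original paper.
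\end{abstract}

\section{Introduction}

Participants in trials and cohort studies may drop out for reasons that are recorded only after baseline. An analysis of a time-to-event outcome then has to model, in each window between two visits, how the outcome and the censoring depend on the history so far. A method is \emph{sequentially doubly robust} (SDR) if it needs only one of these two models to be correct in each window, and not necessarily the same one throughout. Luedtke et al.\ (2017) and Rotnitzky et al.\ (2017) developed such methods in discrete time. Qiu et al.\ (2025), henceforth QCLG, allowed arbitrary event and censoring distributions between visits. Their main result is an SDR formula for the conditional survival probability (their Theorem~2). It leads to a consistent estimator (their Corollary~2) whose marginal version is efficient (their Theorem~4).

The step from one visit to the next is much the same as in discrete time. The work lies within a window, where the pseudo-outcome is built from the influence function of Hubbard et al.\ (2000) and Bai et al.\ (2013). We know of three ways to compute its mean. QCLG rearrange Stieltjes integrals and integrate by parts, and then integrate by parts again to bound the remainder. Westling et al.\ (2024), who have baseline covariates only, pass to cumulative hazards and apply the Duhamel equation of Gill and Johansen (1990). The third way writes the pseudo-outcome with the censoring martingale (van der Laan and Robins, 2003; Rubin and van der Laan, 2007), and Sandqvist (2024) gives a general bias formula in that form. To reach the form used by QCLG, one then needs a conversion identity such as Theorem~4 of Baer et al.\ (2025). Closest to our starting point, Ying (2023) and Mukhin et al.\ (2026) express such pseudo-outcomes through integrals that pair a censoring weight with a prediction process.

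For efficiency, QCLG give a separate argument. They split each score into $2K$ orthogonal pieces, where $K$ is the number of visits, cite the differentiability of the Kaplan--Meier functional (Reid, 1981; Gill, 1994), and differentiate the G-computation formula by backward induction.

In this paper, we replace the within-window calculation by a coupling. The familiar ratio $s\mapsto S(t)/S(s)$ of a survival function is a distribution function, and drawing a time from it reduces double robustness to an equality in distribution (Lemma~\ref{lem:coupling}). We have not seen this argument elsewhere. Its only calculus is the rule for $\dd(1/S)$, used once to read the definition, and it needs no separate treatment of atoms or ties. Across visits we use the known recursion, grouped so that one inequality gives both consistency and asymptotic linearity. We obtain the efficient influence function by applying the SDR formula under two distributions at once. That device is a version of an identity of van der Laan (1995); see Chen et al.\ (2026) for the general link between orthogonality and pathwise differentiability.

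Our theorems and conditions are numbered as in QCLG. We prove their Theorems~1, 2 and~4 and their Corollary~2 in full, with two boundary conventions without which the SDR formula is false. The $L^2$ bound in their intermediate Theorem~3 is false as printed, and we prove a corrected bound. Proofs are in Supplement~\ref{sec:proof} and counterexamples are in Supplement~\ref{sec:examples}.

\section{Problem setup}

Fix visit times $0=t_1<\dots<t_K$ and a horizon $\tau=t_{K+1}>t_K$. The event time $T>0$ and the censoring time $C>0$ may have any distributions. Let $\tilde L_k$ be the covariate vector at $t_k$ in the absence of censoring, with $\tilde L_k=0$ if $T\le t_k$. Put
\[
X=T\wedge C,\qquad \Delta=\ind(T\le C),\qquad L_k=\ind(X>t_k)\tilde L_k,
\]
and write $\tilde H_k=(\tilde L_1,\dots,\tilde L_k)$ and $H_k=(L_1,\dots,L_k)$. The full data $(\tilde H_K,T,C)$ have law $\tilde P_*$. We observe $n$ independent copies of $O=(H_K,X,\Delta)\sim P_*$, where $P_*(X>t_K)>0$. For a given visit $\varsigma$, the estimands are
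\[
\beta_*(h)=\tilde P_*(T>\tau\mid T>t_\varsigma,\tilde H_\varsigma=h),\qquad \alpha_*=\tilde P_*(T>\tau).
\]

We write $\E_k$ and $\Pr_k$ for true expectations and probabilities given $X>t_k$ and $H_k$. Statements about them hold almost surely on $\{X>t_k\}$. Nuisance functions with index $k$ depend on $H_k$, and we usually omit this argument. Let $\|f\|_{k,p}=\E_*[|f|^p\mid X>t_k]^{1/p}$ and $\|f\|_k=\|f\|_{k,2}$, with $\|0\|_{K+1,p}=0$. The constant hidden in $\lesssim$ depends only on $K$, $P_*$ and the bounds in the stated conditions.

\section{Identification formulas}

For $t\in[t_k,t_{k+1}]$, let $S_{*,k}(t)=\Pr_k(T>t)$ and $G_{*,k}(t)=\Pr_k(C>t)$.

\begin{condition}[Conditionally independent censoring]\label{c:ind}
For each $k$, given $X>t_k$ and $\tilde H_k$, the vector $(T\wedge\tau,\tilde L_{k+1},\dots,\tilde L_K)$ is independent of $C\wedge t_{k+1}$.
\end{condition}

Here a truncated time also records whether it exceeded the endpoint, so that $\ind(T>\tau)$ belongs to the first vector and $\ind(C>t_{k+1})$ to the second. QCLG use this reading in their proofs, and it is necessary (Supplement~\ref{sec:examples}).

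\begin{condition}[Positivity]\label{c:pos}
For each $k$, $G_{*,k}(t_{k+1})>0$ almost surely.
\end{condition}

\begin{theorem}[G-computation formula]\label{thm:G}
Starting from $U_{*,K}=1$, let
\[
Q_{*,k}=S_{*,k}(t_{k+1})\,U_{*,k},\qquad U_{*,k-1}=\E_*[Q_{*,k}\mid X>t_k,H_{k-1}].
\]
Under Conditions~\ref{c:ind} and~\ref{c:pos}, $Q_{*,k}=\tilde P_*(T>\tau\mid T>t_k,\tilde H_k)$ and $U_{*,k}=\tilde P_*(T>\tau\mid T>t_{k+1},\tilde H_k)$. In particular, $\beta_*=Q_{*,\varsigma}$ and $\alpha_*=\E_*[Q_{*,1}]$.
\end{theorem}

For $k<K$, we set conditional means given $(X>t_{k+1},H_k)$ to zero at histories with $S_{*,k}(t_{k+1})=0$. Any other finite value would do.

Let $S_k$ and $G_k$ be working survival functions on $[t_k,t_{k+1}]$, that is, nonnegative, nonincreasing, right-continuous functions equal to one at $t_k$. As in QCLG, we require $G_k(t_{k+1})>0$. For $t\in(t_k,t_{k+1}]$ with $S_k(t)>0$, their one-window transformation is
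\begin{equation}\label{eq:C}
\TS_{k,t}(S_k,G_k)=S_k(t)-S_k(t)\left\{\frac{\ind(X\le t)\Delta}{S_k(X)G_k(X-)}+\int_{(t_k,X\wedge t]}\frac{S_k(\dd s)}{S_k(s)S_k(s-)G_k(s-)}\right\}.
\end{equation}

We now describe the coupling. Fix $k$ and $t$, and condition on $X>t_k$ and $H_k$. For $s\in[t_k,t]$, put
\[
F(s)=\frac{S_k(t)}{S_k(s)},\qquad W(s)=\frac{\ind(C\ge s)}{G_k(s-)},\qquad \rho(s)=\E_k[W(s)]=\frac{G_{*,k}(s-)}{G_k(s-)},
\]
where left limits at $t_k$ equal one. The function $F$ is nondecreasing and right-continuous, and $F(t)=1$. We may therefore draw a time $Z\in[t_k,t]$ with distribution function $F$, independently of everything else. Let $\E_Z$ average over $Z$ alone, and define two times in $[t_k,t]$:
\[
A=T\wedge Z,\qquad B=\begin{cases}T&\text{if }T\le t,\\ t_k&\text{if }T>t.\end{cases}
\]

\begin{lemma}[Coupling representation]\label{lem:coupling}
We have
\begin{equation}\label{eq:rep}
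\TS_{k,t}(S_k,G_k)=\ind(T>t)+\E_Z[W(A)-W(B)],
\end{equation}
and, for $s\in[t_k,t]$,
\begin{equation}\label{eq:laws}
{\Pr}_k(A\le s)-{\Pr}_k(B\le s)=F(s)S_{*,k}(s)-S_{*,k}(t).
\end{equation}
Under Condition~\ref{c:ind}, the bias is therefore
\begin{equation}\label{eq:bias}
\bar R_{k,t}:=\E_k[\TS_{k,t}(S_k,G_k)]-S_{*,k}(t)=\E_k[\rho(A)-\rho(B)].
\end{equation}
It is zero if $G_k=G_{*,k}$, since then $\rho=1$. It is also zero if $S_k=S_{*,k}$, since then $A$ and $B$ have the same distribution.
\end{lemma}

\begin{remark}\label{rem:zero}
If $S_k(t)=0$, we take \eqref{eq:rep} as the definition of $\TS_{k,t}$, with $0/0=1$ in $F$. Then $F$ is still a distribution function and $F(s)S_k(s)=S_k(t)$ still holds, so all our results cover this case. QCLG set $\TS_{k,t}=0$ instead. The two definitions agree almost surely when $S_k=S_{*,k}$, because then $A=B=T$. For a misspecified $S_k$, the value zero is biased (Supplement~\ref{sec:examples}).
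\end{remark}

We drop the index $t$ when $t=t_{k+1}$. Given real-valued functions $U_k$ of $H_k$ with $U_K=1$, the SDR transformation $\T_k=\T_k(\{U_j,S_j,G_j\}_{j=k}^K)$ is defined by $\T_{K+1}=1$ and
\begin{equation}\label{eq:T}
\T_k=U_k\,\TS_k(S_k,G_k)+\frac{\ind(X>t_{k+1})}{G_k(t_{k+1})}\,(\T_{k+1}-U_k).
\end{equation}
Unrolling this recursion gives Eq.~3 of QCLG.

\begin{theorem}[SDR formula]\label{thm:SDR}
Assume Conditions~\ref{c:ind} and~\ref{c:pos}. Suppose that each $j=k,\dots,K$ satisfies at least one of (i) $S_j=S_{*,j}$ and $U_j=U_{*,j}$, and (ii) $G_j=G_{*,j}$. Then $\E_k[\T_k]=Q_{*,k}$.
\end{theorem}

The statement presupposes that the conditional mean exists, that is, $\E_k|\T_k|<\infty$. We use no other moment condition and no uniform lower bound on $G_j$ or $G_{*,j}$.

\section{Sequentially doubly robust estimation of conditional survival probability}

The estimator of QCLG starts from fitted survival functions $(\hat S_k,\hat G_k)$ and $\hat U_K=1$. For $k=K,\dots,\varsigma$, it computes $\hat\T_k=\T_k(\{\hat U_j,\hat S_j,\hat G_j\}_{j=k}^K)$ for those with $X>t_k$. If $k>\varsigma$, it regresses $\hat\T_k$ on $H_{k-1}$ to get $\hat U_{k-1}$. If $k=\varsigma$, it regresses $\hat\T_k$ on $H_\varsigma$ to get $\hat Q_\varsigma$. The learning algorithms are arbitrary.

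With the fitted functions held fixed, the oracle regressions are
\[
\bar Q_k=\E_k[\hat\T_k],\qquad \bar U_k=\E_*[\hat\T_{k+1}\mid X>t_{k+1},H_k],\qquad \bar U_K=1.
\]
Let $e^S_k=\sup_t|\hat S_k(t)-S_{*,k}(t)|$ and $e^G_k=\sup_t|\hat G_k(t)-G_{*,k}(t)|$, with suprema over $(t_k,t_{k+1}]$. Both are functions of $H_k$.

\begin{condition}[Strong positivity]\label{c:strong}
For some $\delta>0$ and all $k\ge\varsigma$, $G_{*,k}(t_{k+1})\ge\delta$ almost surely. With probability tending to one, the same holds for $\hat G_k$.
\end{condition}

\begin{theorem}[Bound on the oracle bias]\label{thm:bound}
Assume Conditions~\ref{c:ind} and~\ref{c:strong}, and that the $\hat U_j$ are bounded by a constant with probability tending to one. Then, with probability tending to one, for $p\in\{1,2\}$ and $k\ge\varsigma$,
\begin{equation}\label{eq:bound}
\|\bar Q_k-Q_{*,k}\|_{k,p}\lesssim\sum_{j=k}^K\Big\{\|e^S_j\wedge e^G_j\|_{j,p}+\|e^G_j\,(\hat U_j-U_{*,j})\|_{j+1,p}\Big\}.
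\end{equation}
For $k>\varsigma$, the same bound holds for $\|\bar U_{k-1}-U_{*,k-1}\|_{k,p}$. Both bounds remain valid with $\bar U_j$ in place of $U_{*,j}$ on the right.
\end{theorem}

\begin{corollary}[Sequential double robustness; Corollary~2 of QCLG]\label{cor:SDR}
In addition to the assumptions of Theorem~\ref{thm:bound}, suppose that $\|\hat Q_\varsigma-\bar Q_\varsigma\|_\varsigma=o_p(1)$ and that each $j\ge\varsigma$ satisfies
\[
\|e^S_j\|_j+\|\hat U_j-\bar U_j\|_{j+1}=o_p(1)\qquad\text{or}\qquad\|e^G_j\|_j=o_p(1).
\]
Then $\|\hat Q_\varsigma-Q_{*,\varsigma}\|_\varsigma=o_p(1)$.
\end{corollary}

\begin{remark}\label{rem:product}
QCLG state that the $L^2$ norm of the bias is at most a constant times
\[
\mathscr B_k=\sum_{j=k}^K\Big\{\|e^S_j\|_j\wedge\|e^G_j\|_j+\|e^G_j\|_j\,\|\hat U_j-U_{*,j}\|_{j+1}\Big\}.
\]
By \eqref{eq:bound} and the Cauchy--Schwarz inequality, this is true of the $L^1$ norm. For the $L^2$ norm it is false, because the norm of the product cannot be replaced by the product of the norms (Supplement~\ref{sec:examples}). Their conclusions on consistency and efficiency are unaffected.
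\end{remark}

\section{Sequentially doubly robust estimation of marginal survival probability}

Take $\varsigma=1$ and estimate $\alpha_*$ by $\hat Q_0=n^{-1}\sum_{i=1}^n\hat\T_1(O_i)$. Let $\T_{*,k}$ be the transformation \eqref{eq:T} at the true nuisance functions, and let $D=\T_{*,1}-\alpha_*$.

Since $\rho(t_k)=1$, equations \eqref{eq:laws} and \eqref{eq:bias} give $\bar R_{k,t}=\int_{(t_k,t]}(\rho-1)\,\dd(FS_{*,k})$. When $S_k(t)>0$, this reads
\[
\bar R_{k,t}=S_k(t)\int_{(t_k,t]}\frac{G_k(s-)-G_{*,k}(s-)}{G_k(s-)}\left(\frac{S_k-S_{*,k}}{S_k}\right)(\dd s).
\]
Up to sign, this is the remainder defined by QCLG, so the following conditions are theirs.

\begin{condition}[Negligible remainder]\label{c:rem}
For each $k$, both $\|\bar R_k(\hat S_k,\hat G_k)\|_k$ and $\|e^G_k\|_k\|\hat U_k-\bar U_k\|_{k+1}$ are $o_p(n^{-1/2})$.
\end{condition}

\begin{condition}[Bounded regressions]\label{c:bdd}
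With probability tending to one, all $\hat U_k$ are bounded by a constant.
\end{condition}

\begin{condition}[Consistency of the influence function]\label{c:cons}
$\|\hat\T_1-\T_{*,1}\|_{1,2}=o_p(1)$.
\end{condition}

\begin{condition}[Donsker condition]\label{c:donsker}
A fixed $P_*$-Donsker class contains $\hat\T_1$ with probability tending to one.
\end{condition}

\begin{theorem}[Asymptotic efficiency]\label{thm:eff}
Under Conditions~\ref{c:ind} and~\ref{c:strong}, $D$ is the nonparametric efficient influence function of $\alpha_*$. If Conditions~\ref{c:rem}--\ref{c:donsker} also hold, then
\[
\hat Q_0-\alpha_*=\frac1n\sum_{i=1}^nD(O_i)+o_p(n^{-1/2}).
\]
Hence $\hat Q_0$ is efficient, and $n^{1/2}(\hat Q_0-\alpha_*)$ converges in distribution to $\mathrm N(0,\E_*[D^2])$.
\end{theorem}

The proof takes the outcome models from a nearby distribution $P_\epsilon$ and the censoring model from $P_*$. By Theorem~\ref{thm:SDR}, the resulting pseudo-outcome is unbiased under both distributions. The difference quotient of the parameter is then known exactly, and only a passage to the limit remains.

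\section{Discussion}

The coupling works because the history is frozen between visits. The predicted survival probability $S_k(t)/S_k(s)$ of someone still event-free at $s$ can then only increase with $s$, which makes it a distribution function. With continuously updated covariates the prediction can also fall, and martingale arguments such as that of Sandqvist (2024) cover cases that ours does not.

Like QCLG, we take Condition~\ref{c:rem} as an assumption. The last example in Supplement~\ref{sec:examples} shows that, in continuous time, its first part does not follow from a rate for the product $e^S_ke^G_k$. This agrees with the caution urged by Ying (2023).

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Baer, B.~R., A. Ertefaie, and R.~L. Strawderman (2025). On causal inference for the survivor function. arXiv:2507.16691.
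\item Bai, X., A.~A. Tsiatis, and S.~M. O'Brien (2013). Doubly-robust estimators of treatment-specific survival distributions in observational studies with stratified sampling. \emph{Biometrics} 69, 830--839.
\item Chen, Y., E.~H. Kennedy, and S. Balakrishnan (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.
\item Gill, R.~D. (1994). Lectures on survival analysis. In \emph{Lectures on Probability Theory}, 115--241. Springer.
\item Gill, R.~D. and S. Johansen (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Annals of Statistics} 18, 1501--1555.
\item Hubbard, A.~E., M.~J. van der Laan, and J.~M. Robins (2000). Nonparametric locally efficient estimation of the treatment specific survival distribution with right censored data and covariates in observational studies. In \emph{Statistical Models in Epidemiology, the Environment, and Clinical Trials}, 135--177. Springer.
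\item Luedtke, A.~R., O. Sofrygin, M.~J. van der Laan, and M. Carone (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.
\item Mukhin, Y., T. Oprea, A. Anderer, C.~L. Yu, and J. Bradic (2026). Surrogate-powered causal inference with censored outcomes. arXiv:2610.05486.
\item Overgaard, M. and S.~N. Hansen (2021). On the assumption of independent right censoring. \emph{Scandinavian Journal of Statistics} 48. arXiv:1905.02508.
\item Qiu, H., M. Carone, A. Luedtke, and P.~B. Gilbert (2025). Sequentially doubly robust estimation of conditional survival probability with time-varying covariates. arXiv:2510.10372.
\item Reid, N. (1981). Influence functions for censored data. \emph{Annals of Statistics} 9, 78--92.
\item Rotnitzky, A., J. Robins, and L. Babino (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.
\item Rubin, D. and M.~J. van der Laan (2007). A doubly robust censoring unbiased transformation. \emph{International Journal of Biostatistics} 3(1).
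\item Sandqvist, O.~L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.
\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences} 72, 20--22.
\item van der Laan, M.~J. (1995). An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. \emph{Bernoulli} 1, 335--341.
\item van der Laan, M.~J. and J.~M. Robins (2003). \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer.
\item van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Westling, T., A. Luedtke, P.~B. Gilbert, and M. Carone (2024). Inference for treatment-specific survival curves using machine learning. \emph{Journal of the American Statistical Association} 119, 1541--1553.
\item Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
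\end{list}}

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}\LARGE Supplement\end{center}

\section{Proofs}\label{sec:proof}

\subsection{Identification}

The first proof is the usual one. The two that follow it do not depend on it, and together they are the entire proof of the SDR formula.

\begin{proof}[Proof of Theorem~\ref{thm:G}]
Let $Y=(T\wedge\tau,\ind(T>\tau),\tilde H_K)$. Applying Condition~\ref{c:ind} in successive windows gives
\[
\tilde P_*(C>t_k\mid Y)=\prod_{j<k}G_{*,j}(t_{j+1}\mid\tilde H_j)\qquad\text{on }\{T>t_k\}.
\]
This product is almost surely positive. Indeed, if it is positive for $k$, then the laws of $Y$ given $T>t_k$ and given $X>t_k$ have the same null sets, so Condition~\ref{c:pos} makes the next factor positive. The product depends only on $\tilde H_{k-1}$. By Bayes' rule, given $\tilde H_{k-1}$ or $\tilde H_k$, conditioning on $X>t_k$ and on $T>t_k$ therefore yield the same law of $Y$. We may thus replace $X$ by $T$ in the definitions of $S_{*,k}$ and $U_{*,k}$, and the recursion becomes the tower rule for $\ind(T>\tau)$.
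\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
We omit the index $k$ from the survival functions. Suppose that $S(t)>0$. The law of $Z$ has mass $S(t)$ at $t_k$, and by the quotient rule it equals $-S(t)S(\dd s)/\{S(s)S(s-)\}$ on $(t_k,t]$. So the leading term and the integral term of \eqref{eq:C} add up to
\[
\E_Z\left[\frac{\ind(Z\le X)}{G(Z-)}\right]=\E_Z[\ind(Z\le T)W(Z)].
\]
The remaining term of \eqref{eq:C} is
\[
-\ind(T\le t)F(T)W(T)=\E_Z[\ind(Z>T)W(T)]-\ind(T\le t)W(T).
\]
The sum is $\E_Z[W(A)]-\ind(T\le t)W(T)$, which is \eqref{eq:rep} because $W(t_k)=1$. If $S(t)=0$, then \eqref{eq:rep} holds by definition.

Next,
\[
{\Pr}_k(A>s)=S_*(s)\{1-F(s)\},\qquad {\Pr}_k(B>s)=S_*(s)-S_*(t),
\]
and subtracting gives \eqref{eq:laws}. Its right side is zero when $S=S_*$. Finally, Condition~\ref{c:ind} makes $(A,B)$ independent of the process $W$, so averaging \eqref{eq:rep} gives \eqref{eq:bias}.
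\end{proof}

The definition in Remark~\ref{rem:zero} involves only observed data, because $\ind(T\le t)W(T)=\ind(X\le t)\Delta/G(X-)$ and $W(T\wedge z)=\ind(\Delta=1\text{ or }X\ge z)/G((X\wedge z)-)$.

\begin{proof}[Proof of Theorem~\ref{thm:SDR}]
Let $R_k=\E_k[\T_k]-Q_{*,k}$ and $\bar U_k=\E_*[\T_{k+1}\mid X>t_{k+1},H_k]$, with $R_{K+1}=0$ and $\bar U_K=1$. Given $H_k$, everything on the right of \eqref{eq:T} other than $\T_{k+1}$ is bounded. So if $\E_k[\T_k]$ exists, then $\bar U_k$ and $\E_{k+1}[\T_{k+1}]$ exist too, and
\begin{equation}\label{eq:Ubar}
\bar U_k-U_{*,k}=\E_*[R_{k+1}\mid X>t_{k+1},H_k].
\end{equation}
In the next display, all survival functions are evaluated at $t_{k+1}$. Condition~\ref{c:ind} gives $\Pr_k(X>t_{k+1})=S_{*,k}G_{*,k}$. Taking the mean of \eqref{eq:T} and then subtracting $Q_{*,k}=S_{*,k}U_{*,k}$, we get
\begin{align}
\E_k[\T_k]&=U_k(S_{*,k}+\bar R_k)+\frac{S_{*,k}G_{*,k}}{G_k}(\bar U_k-U_k),\nonumber\\
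R_k&=U_k\bar R_k+S_{*,k}\left(1-\frac{G_{*,k}}{G_k}\right)(U_k-\bar U_k)+S_{*,k}(\bar U_k-U_{*,k}).\label{eq:rec}
\end{align}
These identities hold for arbitrary working models. Now argue backward from $R_{K+1}=0$. If $R_{k+1}=0$, then $\bar U_k=U_{*,k}$ by \eqref{eq:Ubar}. Under either (i) or (ii), the last two terms of \eqref{eq:rec} then vanish, and $\bar R_k=0$ by Lemma~\ref{lem:coupling}. Hence $R_k=0$.
\end{proof}

\subsection{Bounds}

\begin{lemma}\label{lem:interval}
Fix the value of $C$. If the distribution functions of two probability measures $\mu$ and $\nu$ on $[t_k,t]$ differ by at most $\eta$, then $|\int W\,\dd\mu-\int W\,\dd\nu|\le2\eta/G_k(t)$.
\end{lemma}

\begin{proof}
The weight $W$ is nondecreasing up to $C$ and zero afterwards. So each set $\{W>y\}$ is an interval, on which $\mu$ and $\nu$ differ by at most $2\eta$. Integrate over $0<y<1/G_k(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
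Use the fitted functions as working models, on the event where the assumed bounds hold. On this event all $\hat\T_k$ and $\bar U_k$ are bounded by a constant, by \eqref{eq:rep} and \eqref{eq:T}.

Let $t=t_{k+1}$. Since $|\rho-1|\le e^G_k/\delta$, \eqref{eq:bias} gives $|\bar R_k|\le2e^G_k/\delta$. The right side of \eqref{eq:laws} equals
\[
F(s)\{S_{*,k}(s)-\hat S_k(s)\}+\hat S_k(t)-S_{*,k}(t),
\]
which is at most $2e^S_k$ in absolute value. Lemma~\ref{lem:interval}, applied to the laws of $A$ and $B$ and averaged over $C$, gives $|\bar R_k|\le4e^S_k/\delta$. Thus
\begin{equation}\label{eq:min}
|\bar R_k|\le4\,(e^S_k\wedge e^G_k)/\delta.
\end{equation}

Because $S_{*,k}(t)^p\le\Pr_k(X>t)/\delta$, any function $f$ of $H_k$ satisfies $\|S_{*,k}(t)f\|_{k,p}\lesssim\|f\|_{k+1,p}$. By \eqref{eq:Ubar} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\|\bar U_k-U_{*,k}\|_{k+1,p}\le\|R_{k+1}\|_{k+1,p}.
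\end{equation}
Taking norms in \eqref{eq:rec} therefore yields
\begin{equation}\label{eq:step}
\|R_k\|_{k,p}\lesssim\|\bar R_k\|_{k,p}+\|e^G_k(\hat U_k-\bar U_k)\|_{k+1,p}+\|R_{k+1}\|_{k+1,p}.
\end{equation}
By \eqref{eq:jensen} and $e^G_k\le1$, this also holds with $U_{*,k}$ in place of $\bar U_k$. Iterating either version and using \eqref{eq:min} proves the bounds for $R_k=\bar Q_k-Q_{*,k}$. Those for $\bar U_{k-1}$ follow from \eqref{eq:jensen}.
\end{proof}

Theorem~3 of QCLG also treats two comparison estimators. The bound for inverse weighting is the case $\hat S_j\equiv1$ for all $j$ and $\hat U_j=0$ for $j<K$ of \eqref{eq:bound}. The bound for G-computation follows by taking norms, as above, in $|\hat S_k(t)\hat U_k-Q_{*,k}|\le|\hat U_k|e^S_k+S_{*,k}(t)|\hat U_k-U_{*,k}|$.

\begin{proof}[Proof of Corollary~\ref{cor:SDR}]
Use the version of \eqref{eq:bound} with $\bar U_j$ and $p=2$. The factors $e^G_j$ and $\hat U_j-\bar U_j$ are both bounded, and $\|e^G_j\|_{j+1}\lesssim\|e^G_j\|_j$ for $j<K$. Either alternative therefore makes the $j$th summand $o_p(1)$. The triangle inequality completes the proof.
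\end{proof}

\subsection{Asymptotic efficiency}

We first recall why the parameter is defined at every law near $P_*$, a fact that is implicit in QCLG. Let $P$ be a law of $O$ with $1/2\le\dd P/\dd P_*\le2$, and condition on $X>t_k$ and $H_k$. Independent times with the cumulative hazards
\[
\Lambda^T(\dd s)=\frac{P(X\in\dd s,\Delta=1)}{P(X\ge s)},\qquad
\Lambda^C(\dd s)=\frac{P(X\in\dd s,\Delta=0)}{P(X>s)+P(X=s,\Delta=0)}
\]
reproduce the cause-specific hazards of $(X,\Delta)$ on $(t_k,t_{k+1}]$, and hence its law there. This is the classical construction of latent times (Tsiatis, 1975; Overgaard and Hansen, 2021).

Under $P_*$, $\Lambda^C$ has mass at most $1/G_{*,k}(t_{k+1})$ and no atom of size one. Passing to $P$ multiplies the mass by at most four. It creates no atom of size one, because the null sets are unchanged. So the censoring survival function under $P$ is positive at $t_{k+1}$.

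Now generate the covariates and $T$ window by window, from $P(L_k\in\cdot\mid X>t_k,H_{k-1})$ and $\Lambda^T$, and then generate $C$ from the hazards $\Lambda^C$. If both times exceed $\tau$, choose their values to match $P(\cdot\mid X>\tau,H_K)$. This full-data law satisfies Conditions~\ref{c:ind} and~\ref{c:pos} and has observed law $P$. Hence Lemma~\ref{lem:coupling} and Theorems~\ref{thm:G} and~\ref{thm:SDR} apply to $P$.

\begin{proof}[Proof of Theorem~\ref{thm:eff}: efficient influence function]
Consider a path $\dd P_\epsilon=(1+\epsilon V_\epsilon)\,\dd P_*$, where the $V_\epsilon$ are uniformly bounded and converge pointwise to the score $V$. This includes the paths used by QCLG, and every bounded mean-zero $V$ arises. A subscript $\epsilon$ marks quantities of $P_\epsilon$. Put
\[
\T^\epsilon_k=\T_k(\{U_{\epsilon,j},S_{\epsilon,j},G_{*,j}\}_{j=k}^K).
\]
By Condition~\ref{c:strong}, \eqref{eq:rep} and \eqref{eq:T}, these variables are bounded uniformly in $\epsilon$. Their outcome models are correct under $P_\epsilon$, and their censoring models are correct under $P_*$. Applying Theorem~\ref{thm:SDR} under each law gives
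\begin{equation}\label{eq:quotient}
\frac{\alpha_\epsilon-\alpha_*}{\epsilon}=\frac{\E_\epsilon[\T^\epsilon_1]-\E_*[\T^\epsilon_1]}{\epsilon}=\E_*[V_\epsilon\T^\epsilon_1].
\end{equation}

We claim that $\T^\epsilon_k\to\T_{*,k}$ almost surely along any sequence $\epsilon\to0$. Conditional means of uniformly bounded variables under $P_\epsilon$ and $P_*$ differ by $O(\epsilon)$, uniformly. So Lemma~\ref{lem:coupling} and Theorem~\ref{thm:SDR}, again under both laws, give
\begin{align*}
S_{\epsilon,k}(t)-S_{*,k}(t)&=(\E_\epsilon-\E_*)[\TS_{k,t}(S_{\epsilon,k},G_{*,k})\mid X>t_k,H_k]=O(\epsilon),\\
U_{\epsilon,k}-U_{*,k}&=(\E_\epsilon-\E_*)[\T^\epsilon_{k+1}\mid X>t_{k+1},H_k]=O(\epsilon).
\end{align*}
By right-continuity, the first bound holds for all $t$ outside a single null set.

Now hold $(H_k,T,C)$ fixed and let $t=t_{k+1}$. The distribution function of $T\wedge Z$ equals $F(s)$ for $s<T$ and one for $s\ge T$. By \eqref{eq:rep} and Lemma~\ref{lem:interval},
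\[
|\TS_k(S_{\epsilon,k},G_{*,k})-\TS_k(S_{*,k},G_{*,k})|\le\frac2\delta\ \sup_{s\in[t_k,t],\ s<T}\left|\frac{S_{\epsilon,k}(t)}{S_{\epsilon,k}(s)}-\frac{S_{*,k}(t)}{S_{*,k}(s)}\right|.
\]
On this range, $S_{*,k}(s)$ is at least $\Pr_k(T\ge u)$ evaluated at $u=T$, which is almost surely positive. The right side thus tends to zero, and the claim follows from \eqref{eq:T}.

By bounded convergence, \eqref{eq:quotient} tends to $\E_*[V\T_{*,1}]=\E_*[VD]$. The function $D$ is bounded and has mean zero, and bounded scores are dense among mean-zero square-integrable functions. Hence $D$ is the efficient influence function.
\end{proof}

The same argument gives the conditional influence function of QCLG. Indeed, $(Q_{\epsilon,k}-Q_{*,k})/\epsilon$ equals $\E_k[(\T^\epsilon_k-Q_{*,k})V_\epsilon]/(1+\epsilon\E_k[V_\epsilon])$, which tends to $\E_k[(\T_{*,k}-Q_{*,k})V]$.

\begin{proof}[Proof of Theorem~\ref{thm:eff}: asymptotic linearity]
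With $P_n$ the empirical distribution and $R_1$ evaluated at the fitted functions, the standard decomposition is
\[
\hat Q_0-\alpha_*=P_nD+(P_n-P_*)(\hat\T_1-\T_{*,1})+\E_*[R_1].
\]
If random functions $\hat f$ lie in a $P_*$-Donsker class with probability tending to one and converge in probability to $f$ in $L^2(P_*)$, then $(P_n-P_*)(\hat f-f)=o_p(n^{-1/2})$ (van der Vaart, 1998, Lemma~19.24). By Conditions~\ref{c:cons} and~\ref{c:donsker}, this applies to the second term. For the third, iterate \eqref{eq:step} with $p=1$ and apply the Cauchy--Schwarz inequality:
\[
|\E_*[R_1]|\lesssim\sum_{k=1}^K\Big\{\|\bar R_k\|_k+\|e^G_k\|_k\|\hat U_k-\bar U_k\|_{k+1}\Big\}.
\]
This is $o_p(n^{-1/2})$ by Condition~\ref{c:rem}. The central limit theorem gives the normal limit.
\end{proof}

\section{Counterexamples}\label{sec:examples}

These examples are not used in the proofs. The first three justify our departures from the printed statements of QCLG. There are no covariates except in the third.

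\paragraph{Truncation at the endpoint.} Let $K=1$, and let $(T,C)$ equal $(\tau,\tau/2)$ or $(2\tau,3\tau)$ with equal probability. The number $T\wedge\tau$ is constant, so Condition~\ref{c:ind} holds if $\ind(T>\tau)$ is left out. With $S_1\equiv1$ and $G_1=G_{*,1}$, we get $\T_1=1$, whereas $Q_{*,1}=1/2$. Similarly, let $K=2$ and let $(T,C)$ equal $((t_2+\tau)/2,\,t_2)$ or $(2\tau,3\tau)$ with equal probability. The condition holds if $\ind(C>t_2)$ is left out, but $Q_{*,1}=1$ and $\alpha_*=1/2$.

\paragraph{A working survival function that reaches zero.} Let $K=1$, $G_1=G_{*,1}$ and $S_1(\tau)=0<S_{*,1}(\tau)$. The convention $\TS_1=0$ gives $\E_1[\T_1]=0\ne Q_{*,1}$, although alternative (ii) of Theorem~\ref{thm:SDR} holds.

\paragraph{The product of $L^2$ norms.} Let $K=2$, let $L_1$ be uniform on $(0,1)$, and let $T,C>\tau$ surely, so that all true nuisance functions equal one. Let the fitted functions be correct, except that $\hat U_1=0$ and $\hat G_1(t_2)=1/2$ when $L_1\le1/n$. Then \eqref{eq:T} gives $\bar Q_1-Q_{*,1}=\ind(L_1\le1/n)$, whose $L^2$ norm is $n^{-1/2}$. The quantity $\mathscr B_1$ of Remark~\ref{rem:product} is only $1/(2n)$.

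\paragraph{The minimum in \eqref{eq:min} has the right order.} Let $K=1$, $\tau=2\pi$ and $S_{*,1}(s)=G_{*,1}(s)=\exp(-s)$. For a positive integer $m$, the functions
\[
\hat S_1(s)=\frac{\exp(-s)}{1+\sin(ms)/(2m)},\qquad \hat G_1(s)=\frac{\exp(-s)}{1+\{1-\cos(ms)\}/(2m)}
\]
are survival functions with $e^S_1\le1/m$ and $e^G_1\le1/m$. However,
\[
\bar R_1=\exp(-2\pi)\int_0^{2\pi}\frac{1-\cos(ms)}{2m}\cdot\frac{\cos(ms)}{2}\,\dd s=-\frac{\pi\exp(-2\pi)}{4m}.
\]
So the bound by a multiple of $e^S_1e^G_1$, which QCLG prove for discrete times, does not extend to continuous time without further assumptions.

\end{document}
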